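# Asymptotic Minimax Error of Distributed Bayesian Detection with Non-Communicating Byzantines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study binary Bayesian detection with $N$ conditionally i.i.d. sensors, each of which is Byzantine with probability $\alpha$. The Byzantines learn about the hypothesis only from their own data and do not communicate during the test. The fusion center (FC) knows $\alpha$ but not the attacking strategy. We determine the limit of the minimax probability of error for every observation model, every prior and every $\alpha$. The limit is a staircase function of $\alpha$. For equal priors and Byzantines with private data only, it equals $\frac12(1-1/k)$, where $k\in\{1,2,\dots,\infty\}$ is found by iterating the receiver operating characteristic (ROC) of a Byzantine. No network design does better for any $N$. One-bit sensors with a randomized counting rule come exponentially close, even against arbitrary non-signalling attacks. We also obtain the limit when the Byzantines share a common observation. In the standard bit-flipping model with imperfect sensors, a known attack leaves an exponentially small error for all $\alpha<1/2$, whereas the limiting minimax error jumps infinitely many times below $1/2$.

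## I. Introduction

In a distributed detection system, many sensors send short messages to a fusion center (FC), which decides between two hypotheses [1]. A sensor captured by an adversary, called a Byzantine, may falsify its message. The designer therefore needs to know what probability of error can be guaranteed when a given fraction $\alpha$ of the sensors is captured.

Marano, Matta and Tong [2] treated Byzantines that know the true hypothesis. These blind the FC once $\alpha\ge\delta/(1+\delta)$, where $\delta$ is the total variation distance between the two laws of an honest observation. Rawat *et al.* [3] let the Byzantines rely on their own observations, in which case independent attackers need $\alpha\ge1/2$. Kailkhura, Han, Brahma and Varshney [4] posed the Bayesian version of this problem. They showed that, for $\alpha<1/2$, flipping every local decision minimizes the Chernoff information, and that the minimum is positive.

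The Chernoff information describes an FC that knows the flipping probabilities. An FC that does not know them is analyzed in [5], but only for the majority rule and under a condition that implies $\alpha<\delta/(1+\delta)$. Abrardo *et al.* [6] computed equilibria of a related game by simulation. Robust detection theory [7]–[10] lets the adversary choose a separate strategy under each hypothesis, which amounts to revealing the hypothesis to it. Error exponents need not distinguish such an adversary from an uninformed one; see [11] for a recent instance.

These results do not determine what can be guaranteed for $\delta/(1+\delta)\le\alpha<1/2$. This is the range in which the ignorance of the Byzantines matters, and for weak sensors it contains almost every $\alpha$ below $1/2$. We address three questions.

- What is the smallest probability of error that a large network can guarantee without knowing the attacking strategy?
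- Which attack enforces this error?
- Which local decision rules and which fusion rule attain it?

Theorem 1 answers all three for two hypotheses, conditionally i.i.d. observations and non-communicating Byzantines. Below the blinding fraction, the network is asymptotically worth as much as one integer $J+H$. Here $H\in\{0,1\}$ is the hypothesis, the attacker chooses $J\in\{0,\dots,k-1\}$, and $k$ is explicit. With equal priors and no common observation, the limiting error is therefore one of
$$0,\ \tfrac14,\ \tfrac13,\ \tfrac38,\ \tfrac25,\ \tfrac5{12},\ \dots,\ \tfrac12 .$$
For the parameters $P_d=0.6$, $P_f=0.4$, $\alpha=0.4$ used in [4], with equal priors, a known attack leaves an error that tends to zero. The best guarantee against an unknown attack tends to $5/12$.

The model is closest to that of [4], but the nearest technique comes from detection in unspecified additive noise [12]–[14]. Morris [13] found a saddle point made of a "picket fence" noise and a random choice among threshold tests. The game in Section III is essentially his when there is no common observation, and we claim no novelty for that case. The contribution here is the exact reduction of the Byzantine problem to such a game, for arbitrary observation spaces and network designs, together with its solution for a partly informed attacker. Iteration of an ROC also appears in the design of noise for differential privacy [15]. De Finetti theorems [16] suggest that non-signalling correlations cannot help a large symmetric population. We use instead a direct coupling, which gives an exponential bound.

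## II. Distributed Detection under an Unknown Byzantine Strategy

The hypotheses $H_0$ and $H_1$ have priors $P_0,P_1>0$, and $H\in\{0,1\}$ is the index of the true one. Node $i$ holds data $z_i$. Given $H=h$, the $z_i$ are i.i.d. with law $\nu_h$ on an arbitrary measurable space. The observation $y_i$ available to the network designer is a fixed function of $z_i$ and has law $\mu_h$. The basic case is $y_i=z_i$; the general case lets a captured node know more than an honest one uses. We write
$$\delta=\mathrm{TV}(\mu_0,\mu_1)>0,\qquad \delta_B=\mathrm{TV}(\nu_0,\nu_1)\ge\delta .$$

Each node belongs to the Byzantine set $S$ with probability $\alpha\in(0,1)$, independently of everything else. All Byzantines may also see a *common signal* $w$, which is conditionally independent of the $z_i$ given $H$. A constant $w$ means that there is no common signal. The FC knows $\alpha$, the priors and all the laws, but it sees neither $S$ nor $w$.

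### A. Modus Operandi of the Network and the Attacker

A *design* consists of a local rule at each node, mapping $y_i$ to a message $u_i$, and a fusion rule. All rules may be randomized, the local rules may differ, and the message alphabets are unrestricted. In particular, the nodes may send raw observations.

The attacker knows the design, but not the outcomes of the random choices made by the FC and the honest nodes. An *attack* specifies, for each $(S,w)$, a conditional law of $(u_i)_{i\in S}$ for every value of $(z_i)_{i\in S}$. We require it to be *non-signalling*: for each $T\subseteq S$, the law of $(u_i)_{i\in T}$ depends on the data only through $(z_i)_{i\in T}$.

This condition expresses that the Byzantines do not exchange their private data. It allows different strategies at different nodes, shared randomness and even quantum entanglement. The independent bit flipping of [4] is a special case, with $y_i=z_i$ equal to the 1-bit local decision and no common signal.

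### B. Performance Criterion

Let $P_E=P_0\Pr(\text{decide }H_1\mid H_0)+P_1\Pr(\text{decide }H_0\mid H_1)$. We study
$$P_E^*(N)=\inf_{\text{designs}}\ \sup_{\text{attacks}}\ P_E. \tag{1}$$
The same attack appears in both terms of $P_E$, because the attacker is not told $H$.

Two curves describe what the attacker knows. For the private data, let
$$\mathcal R=\Big\{\Big(\int\psi\,d\nu_0,\int\psi\,d\nu_1\Big):0\le\psi\le1\Big\},\qquad \beta(r)=\min\{r':(r,r')\in\mathcal R\}.$$
The set $\mathcal R$ is compact and convex [17, Ch. 3]. Its lower boundary $\beta$ is the ROC of the reversed likelihood ratio test. It is continuous, convex and nondecreasing on $[0,1]$, and
$$\beta(0)=0,\qquad \beta(r)\le r,\qquad \max_{0\le r\le1}\,(r-\beta(r))=\delta_B .$$
We extend $\beta$ continuously by constants outside $[0,1]$.

For the common signal, let $\rho(a)$ be the largest detection probability of a test based on $w$ with false alarm probability $a$. Put $\rho(a)=1$ for $a\ge1$. This function is continuous and nondecreasing. Without a common signal, $\rho(a)=\min(a,1)$.

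## III. Closed Form Expression for the Value of a Reduced Game

In this section, we solve the game to which (1) will be reduced. Fix an integer $k\ge1$. The attacker picks $J\in\{0,\dots,k-1\}$ as a randomized function of $w$. A detector sees only $L=J+H$ and decides $H_1$ with probability $\phi_L$.

For $b\ge0$, define
$$a_1=\frac{b}{P_0},\qquad a_{j+1}=\frac{b+P_1\rho(a_j)}{P_0}, \tag{2}$$
and set
$$V_k=P_0-\min\{b\ge0:\ a_k\ge1\}. \tag{3}$$
The minimum exists because $a_k$ is continuous in $b$ and $b=P_0$ is feasible. Let $q(w)=\Pr(H=0\mid w)$.

**Lemma 1.** *The reduced game has value $V_k$. More precisely:*

*(i) Some rule for choosing $J$ makes the error of every detector at least $V_k$.*

*(ii) There are numbers $0=\phi_0\le\phi_1\le\dots\le\phi_k=1$ such that*
$$\mathbb E\max_{0\le j<k}\big[q(w)\phi_j+(1-q(w))(1-\phi_{j+1})\big]\le V_k. \tag{4}$$

*(iii) Without a common signal, and with $\tau=P_0/P_1$,*
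$$V_k=P_1\Big(1-\frac1{1+\tau+\dots+\tau^{k-1}}\Big). \tag{5}$$
*In this case one may take $\Pr(J=j)\propto\tau^{-j}$ and $\phi_j=\sum_{i=0}^{j-1}\tau^i\big/\sum_{i=0}^{k-1}\tau^i$.*

*Proof.* See Appendix A. ∎

## IV. Asymptotic Analysis of Optimal Attack and Fusion

### A. Critical Powers of the Attacker

Define
$$s=\frac{(1-\alpha)\delta}{\alpha},\qquad x_0=0,\qquad x_{j+1}=s+\beta(x_j),\qquad k(\alpha)=\min\{j:x_j>1\}, \tag{6}$$
with $\min\emptyset=\infty$. We first describe how $k(\alpha)$ grows with $\alpha$.

**Lemma 2.** *The number $k(\alpha)$ is finite if and only if*
$$\alpha<\alpha_{blind}:=\frac{\delta}{\delta+\delta_B}.$$
*For each $m\ge2$ there is a unique $\alpha_m$ at which $x_{m-1}=1$, and $k(\alpha)\ge m$ if and only if $\alpha\ge\alpha_m$. Moreover, $\alpha_2=\delta/(1+\delta)$ and $\alpha_m\uparrow\alpha_{blind}$. If $\delta_B<1$, the $\alpha_m$ are strictly increasing.*

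*Proof.* The sequence $x_j$ is nondecreasing in $j$. For $j\ge1$, $x_j$ is continuous and strictly increasing in $s$, with $s\le x_j\le js$. Since $s$ decreases from $\infty$ to $0$ as $\alpha$ increases, this gives the existence and characterization of $\alpha_m$. The equation $x_1=s=1$ gives $\alpha_2$.

Let $r^*\in[0,1]$ maximize $r-\beta(r)$. If $s\le\delta_B$, then $s+\beta(r^*)\le r^*$, so $x_j\le r^*$ for all $j$. If $s>\delta_B$, every step that starts in $[0,1]$ advances by at least $s-\delta_B$, so $k(\alpha)$ is finite. The condition $s>\delta_B$ is the same as $\alpha<\alpha_{blind}$. It follows that $\alpha_m\uparrow\alpha_{blind}$.

Finally, suppose $\delta_B<1$ and $\alpha_m=\alpha_{m+1}$. At this value $x_{m-1}=x_m=1$, so $s+\beta(1)=1$. Since $\beta(1)\ge1-\delta_B>0$, convexity gives $\beta(r)\le r\beta(1)<\beta(1)$ for $0\le r<1$. By induction $x_j<1$ for all $j$, a contradiction. ∎

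The first critical power $\alpha_2$ is the blinding fraction of [2]. When $y_i=z_i$, the critical powers converge to $1/2$, the blinding fraction of [3], [4].

### B. Optimal Byzantine Attack

Next, we construct a chain of attacks in which each one, under $H_1$, looks exactly like the next one under $H_0$.

**Lemma 3.** *If $k=k(\alpha)$ is finite, then for every $N$ and every design there is an attack, not depending on the fusion rule, with $P_E\ge V_k$. If $\alpha\ge\alpha_{blind}$, there is such an attack with $P_E\ge\min(P_0,P_1)$.*

*Proof.* Define the probability measures
$$\gamma_1=(\mu_1-\mu_0)_+/\delta,\qquad \gamma_0=(\mu_0-\mu_1)_+/\delta,$$
so that $\mu_1-\mu_0=\delta(\gamma_1-\gamma_0)$. For $r\in[0,1]$, choose a test $\psi_r$ with $\int\psi_r\,d\nu_0=r$ and $\int\psi_r\,d\nu_1=\beta(r)$.

In the attack $\mathsf A(r)$, each Byzantine independently draws a false observation. It draws from $\gamma_1$ with probability $\psi_r(z_i)$ and from $\gamma_0$ otherwise. It then behaves as an honest node would with that observation. Put
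$$Q(x)=(1-\alpha)\mu_0+\alpha\gamma_0+\alpha x(\gamma_1-\gamma_0).$$
Under $H_0$, the $N$ observations actually used are i.i.d. with law $Q(r)$. Under $H_1$, they are i.i.d. with law
$$(1-\alpha)\mu_1+\alpha\gamma_0+\alpha\beta(r)(\gamma_1-\gamma_0)=Q(s+\beta(r)), \tag{7}$$
because $(1-\alpha)\delta=\alpha s$.

Suppose $k$ is finite, so that $x_0,\dots,x_{k-1}\in[0,1]$. Choose $J$ as in Lemma 1(i) and let all Byzantines use $\mathsf A(x_J)$. By (6) and (7), given $(H,J)$ the observations used are i.i.d. with law $Q(x_{J+H})$. The final decision is therefore a randomized function of $J+H$, and its error is at least $V_k$.

If $\alpha\ge\alpha_{blind}$, the continuous function $s+\beta(r)-r$ is positive at $0$ and nonpositive at $r^*$. At a zero $r$ of this function, $\mathsf A(r)$ produces the same law under both hypotheses. ∎

The attack changes only the observations. Hence the same bounds hold for every protocol whose only access to $H$ is through the $y_i$, including protocols with feedback, several rounds or authenticated messages.

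Without a common signal, averaging over $J$ shows that against any fixed design at least one of $\mathsf A(x_0),\dots,\mathsf A(x_{k-1})$ gives $P_E\ge V_k$. Identically programmed, independent Byzantines thus suffice.

### C. Optimal Fusion Rule

Let every honest node send $u_i=1$ if the likelihood ratio of $y_i$ exceeds $1$, and $u_i=0$ otherwise. The resulting detection and false alarm probabilities satisfy $P_d-P_f=\delta$. The FC computes
$$X=\frac1\alpha\Big(\frac1N\sum_{i=1}^Nu_i-(1-\alpha)P_f\Big).$$
Under a correlated attack, $X$ need not concentrate. The next lemma shows that its laws under the two hypotheses are nevertheless tied together.

**Lemma 4.** *Fix an attack, a value of $w$ and $\eta>0$. There is a pair $(X_0,X_1)$, with $X_h$ distributed as $X$ given $H=h$ and $w$, that has the following property. With probability at least $1-16e^{-N\alpha^2\eta^2/50}$, some $(r_0,r_1)\in\mathcal R$ satisfies*
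$$|X_0-r_0|\le\eta,\qquad |X_1-s-r_1|\le\eta. \tag{8}$$

*Proof.* See Appendix B. ∎

Suppose $k=k(\alpha)$ is finite. Define the nondecreasing thresholds
$$t_1=s-\eta,\qquad t_{j+1}=s+\beta(t_j-\eta)-\eta .$$
By continuity, $t_k\to x_k>1$ as $\eta\downarrow0$. Fix $\eta>0$, independent of $N$, such that
$$t_k>1+\eta. \tag{9}$$
Let $\ell(x)$ be the number of $j\in\{1,\dots,k\}$ with $t_j\le x$. The FC decides $H_1$ with probability $\phi_{\ell(X)}$, where $\phi$ is given by Lemma 1(ii). Equivalently, it privately selects $t_j$ with probability $\phi_j-\phi_{j-1}$ and applies the corresponding $K$-out-of-$N$ rule.

**Lemma 5.** *This design has $P_E\le V_k+16e^{-N\alpha^2\eta^2/50}$ against every attack.*

*Proof.* Fix $w$ and suppose (8) holds. Put $j=\ell(X_0)$. Since $X_0\le1+\eta<t_k$, we have $j\le k-1$.

If $j=0$, then $X_1\ge s-\eta=t_1$. If $j\ge1$, then $r_0\ge t_j-\eta$, and so
$$X_1\ge s+\beta(r_0)-\eta\ge t_{j+1}.$$
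In both cases $\ell(X_1)\ge j+1$.

The error given $w$ equals $\mathbb E[q(w)\phi_{\ell(X_0)}+(1-q(w))(1-\phi_{\ell(X_1)})]$. Since $\phi$ is nondecreasing, this is at most
$$\max_{0\le j<k}\big[q(w)\phi_j+(1-q(w))(1-\phi_{j+1})\big]+16e^{-N\alpha^2\eta^2/50}.$$
Averaging over $w$ and using (4) completes the proof. ∎

### D. Minimax Probability of Error

We now combine the attack and the fusion rule.

**Theorem 1.** *Consider the model of Section II, with two hypotheses, conditionally i.i.d. data and non-signalling attacks. Let $\alpha<\alpha_{blind}$, let $k=k(\alpha)$ be given by (6), and let $\eta>0$ satisfy (9). Then, for every $N$,*
$$V_k\ \le\ P_E^*(N)\ \le\ V_k+16\,e^{-N\alpha^2\eta^2/50}, \tag{10}$$
*with $V_k$ given by (3). In particular, without a common signal,*
$$\lim_{N\to\infty}P_E^*(N)=\begin{cases}\dfrac12\Big(1-\dfrac1k\Big),&P_0=P_1,\\[3mm] P_0P_1\,\dfrac{P_0^{k-1}-P_1^{k-1}}{P_0^{k}-P_1^{k}},&P_0\ne P_1.\end{cases}$$
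*If $\alpha\ge\alpha_{blind}$, then $P_E^*(N)=\min(P_0,P_1)$ for every $N$.*

*Proof.* For $\alpha<\alpha_{blind}$, Lemma 2 shows that $k$ is finite, and Lemmas 3 and 5 give (10). Summing the geometric series in (5) gives the closed form. For $\alpha\ge\alpha_{blind}$, the bound of Lemma 3 is attained by deciding from the priors alone. ∎

Thus one bit per node, with a local threshold that depends on neither $\alpha$ nor the priors, gives the same limit as raw data. The result also holds when the FC knows only an upper bound on the number of Byzantines.

**Corollary 1.** *Let $\alpha<\alpha_{blind}$. Suppose that the attacker may choose any set $S$ of at most $\alpha N$ nodes, possibly at random but independently of $H$ and the data. Then the upper bound in (10) still holds. If $\alpha$ is not one of the $\alpha_m$, the minimax error again tends to $V_{k(\alpha)}$.*

*Proof.* Enlarge $S$ to $\lfloor\alpha N\rfloor$ nodes and let the added nodes behave honestly. Appendix B uses the law of $S$ only through the event $\big||S|/N-\alpha\big|\le\alpha\eta/5$. This event now holds whenever $N\ge5/(\alpha\eta)$, and for smaller $N$ the bound exceeds $1$.

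For the converse, choose $\alpha'<\alpha$ with $k(\alpha')=k(\alpha)$. Select each node independently with probability $\alpha'$ and run the attack of Lemma 3 for $\alpha'$. If more than $\alpha N$ nodes are selected, do not attack. By Hoeffding's inequality, $P_E\ge V_{k(\alpha)}-e^{-2N(\alpha-\alpha')^2}$. ∎

A fixed counting threshold cannot replace the randomized one.

**Corollary 2.** *Let $\alpha>\alpha_2$ in the model of Section II. For any sequence of designs with identical 1-bit local rules and non-randomized $K$-out-of-$N$ fusion, the worst-case error has lower limit at least $\min(P_0,P_1)$.*

*Proof.* Compare the mean fraction of ones in two situations: $H_0$ with all Byzantines sending $1$, and $H_1$ with all Byzantines sending $0$. The first exceeds the second by at least $\alpha-(1-\alpha)\delta>0$. If $K/N$ is below their midpoint, Hoeffding's inequality gives a false alarm probability of $1-o(1)$ in the first situation. Otherwise it gives a miss probability of $1-o(1)$ in the second. ∎

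### E. Illustrative Examples

Consider the model of [4], in which $y_i=z_i$ is a local decision with $0<P_f<P_d<1$. Here
$$\beta(r)=\max\Big\{\frac{1-P_d}{1-P_f}\,r,\ \ 1-\frac{P_d}{P_f}(1-r)\Big\},\qquad 0\le r\le1.$$
Let $P_{1,0}$ and $P_{0,1}$ be the probabilities of flipping a $0$ and a $1$. The attack $\mathsf A(r)$ is
$$(P_{1,0},P_{0,1})=\Big(\min\Big\{\frac r{1-P_f},1\Big\},\ \min\Big\{\frac{1-r}{P_f},1\Big\}\Big).$$
As $r$ increases, it moves from always sending $0$, through always flipping, to always sending $1$.

For $P_d=1-P_f=p$, the critical powers have a closed form. With $\kappa=(1-p)/p$ and $n\ge1$,
$$\frac{\alpha_{2n}}{1-\alpha_{2n}}=1-2p\kappa^n,\qquad \frac{\alpha_{2n+1}}{1-\alpha_{2n+1}}=1-\kappa^n. \tag{11}$$
To see this, note that $\beta(1-\beta(r))=1-r$. At $\alpha_m$ we have $x_m=1+s$, and induction on $j$ gives $x_j+x_{m-j}=1+s$. For $m=2n+1$ this forces $x_n=p$. For $m=2n$ it forces $x_n=(1+s)/2$ and $x_{n-1}<p$. In both cases the first $n$ steps use the branch $\beta(r)=\kappa r$, so $x_n=p(1-\kappa^n)(1-\alpha)/\alpha$. Solving for $\alpha$ gives (11).

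For $p=0.6$, equal priors and no common signal, the limiting error is zero below $\alpha=1/6$. It then rises as follows.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\alpha_k$ | 1/6 | 1/4 | 7/22 | 5/14 | 29/74 | 19/46 |
| Limiting error on $[\alpha_k,\alpha_{k+1})$ | 1/4 | 1/3 | 3/8 | 2/5 | 5/12 | 3/7 |

At $\alpha=0.4$ we have $k=6$. The optimal attacker chooses uniformly among the following six strategies.

| $(P_{1,0},P_{0,1})$ | $(0,1)$ | $(\frac12,1)$ | $(\frac56,1)$ | $(1,\frac{11}{12})$ | $(1,\frac58)$ | $(1,\frac3{16})$ |
|---|---|---|---|---|---|---|
| $\Pr(u_i=1\mid H_0)$ | 0.24 | 0.36 | 0.44 | 37/75 | 0.54 | 0.61 |
| $\Pr(u_i=1\mid H_1)$ | 0.36 | 0.44 | 37/75 | 0.54 | 0.61 | 0.715 |

Only the frequencies $0.24$ and $0.715$ reveal the hypothesis. Each of the other five is equally likely under $H_0$ and $H_1$, which explains the error $5/12$.

Now let the Byzantines also share one extra local decision $w$ of the same quality, so that $\rho(a)=\min\{3a/2,\,(1+2a)/3\}$ on $[0,1]$. The recursion (2) reaches $a_6=1$ at $b=4/95$. The limiting error rises from $5/12\approx0.417$ to $87/190\approx0.458$.

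## V. Discussion and Future Work

We determined the limiting minimax error of binary distributed Bayesian detection with conditionally i.i.d. data and non-communicating Byzantines, together with asymptotically optimal strategies for both sides. The private data of the Byzantines fix the integer $k$ through (6). Their common signal fixes the value $V_k$ through (2) and (3). A vanishing error can be guaranteed only for $\alpha<\delta/(1+\delta)$. When $y_i=z_i$, the fraction $1/2$ marks the point at which the reports become useless.

Several questions remain open. The exponent in (10) is not claimed to be optimal, and Corollary 1 does not give the limit at the critical powers themselves. The upper bound does not cover Byzantines that exchange messages or overhear honest reports. With three or more hypotheses, the attacks need no longer form a chain, and a different reduction would be required.

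## Appendix A: Proof of Lemma 1

For a rule choosing $J$, write $F_h(j)=\Pr(J\le j\mid H=h)$, with $F_h(-1)=0$.

*Part (i).* Take $b=P_0-V_k$ in (2). The $a_j$ are nondecreasing in $j$. Put $c_j=\min(a_j,1)$, so that $c_k=1$.

Let $\xi$ be the randomized $p$-value of the likelihood ratio of $w$. It is uniform on $[0,1]$ under $H_0$. By the Neyman–Pearson lemma, $\Pr(\xi\le a\mid H_1)=\rho(a)$. Set $J=\min\{j\ge0:\xi\le c_{j+1}\}$. Then $F_0(j)=c_{j+1}$ and $F_1(j)=\rho(a_{j+1})$ for $0\le j<k$.

The smallest error of a detector that sees $L$ is
$$P_0-\sum_{l=0}^{k}\big[P_0\Pr(L=l\mid H_0)-P_1\Pr(L=l\mid H_1)\big]_+ .$$
The term $l=0$ equals $P_0c_1\le b$, and the term $l=k$ is zero. For $1\le l<k$, (2) gives
$$P_0(c_{l+1}-c_l)\le P_0(a_{l+1}-a_l)=P_1\big(F_1(l-1)-F_1(l-2)\big).$$
The left side is $P_0\Pr(L=l\mid H_0)$ and the right side is $P_1\Pr(L=l\mid H_1)$, so these terms vanish too. The error is therefore at least $P_0-b=V_k$.

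*Part (ii).* Consider any rule for $J$. Let $e$ be the smallest error against it, and now take $b=P_0-e\ge0$ in (2). The detector that decides $H_0$ exactly when $L\le j$ has error $P_0(1-F_0(j))+P_1F_1(j-1)\ge e$. Hence
$$P_0F_0(j)\le b+P_1F_1(j-1).$$
The event $\{J\le j\}$ is a randomized test based on $w$, so $F_1(j)\le\rho(F_0(j))$. By induction, $F_0(j)\le a_{j+1}$. Since $F_0(k-1)=1$, we get $a_k\ge1$, and (3) gives $e\le V_k$.

The error is affine in $\phi$, which ranges over the compact convex set $[0,1]^{k+1}$. It is also affine in $(F_0,F_1)$, which ranges over a convex subset of a finite-dimensional space. The minimax theorem [18] therefore gives one $\phi$ whose error is at most $V_k$ against every rule for $J$. Letting $J$ maximize the conditional error for each $w$ gives (4).

It remains to make $\phi$ monotone. Put $\phi'_j=\max_{i\le j}\phi_i$. For each $j<k$ there is $i\le j$ with $\phi'_j=\phi_i$, and then $\phi'_{j+1}\ge\phi_{i+1}$. The $j$th bracket in (4) for $\phi'$ is thus at most the $i$th bracket for $\phi$. Resetting $\phi'_0=0$ and $\phi'_k=1$ increases no bracket.

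*Part (iii).* Without a common signal, $a_j=(b/P_0)\sum_{i=0}^{j-1}\tau^{-i}$ as long as the preceding terms are at most $1$. The minimum in (3) is therefore $b=P_0/\sum_{i=0}^{k-1}\tau^{-i}$. This gives (5), and the construction in part (i) gives $\Pr(J=j)\propto\tau^{-j}$. The stated $\phi$ satisfies $\phi_{j+1}-\tau\phi_j=1/\sum_{i=0}^{k-1}\tau^i$. Every bracket in (4) then equals $V_k$. ∎

## Appendix B: Proof of Lemma 4

We use two standard inequalities.

- *Hoeffding* [19]: a sum of $n$ independent variables, each confined to an interval of length $c$, differs from its mean by more than $t$ with probability at most $2e^{-2t^2/(nc^2)}$.
- *Dvoretzky–Kiefer–Wolfowitz–Massart* [20]: the uniform distance $D$ between the empirical and true distribution functions of $n$ i.i.d. real variables satisfies $\Pr(D>t)\le2e^{-2nt^2}$.

Put $\varepsilon=\alpha\eta/5$ and $\zeta=2e^{-N\varepsilon^2/2}$. We use the same set $S$ under both hypotheses. Condition on $S$ and let $n=|S|$. Let $R_h$ denote $N^{-1}\sum_{i\in S}u_i$ under $H_h$. Steps 1–3 couple $R_0$ and $R_1$; they are vacuous if $n=0$.

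*Step 1: an experiment with both hypotheses present.* Give the nodes of $S$ independent fair labels $\sigma_i\in\{0,1\}$. Draw $z_i$ from $\nu_{\sigma_i}$, independently over $i$, and apply the attack to these data. Put
$$R_h'=\frac2N\sum_{i\in S}u_i\mathbf 1\{\sigma_i=h\}.$$
By the non-signalling condition, given the labels, the reports of the nodes labelled $h$ have the same joint law as under $H_h$. Thus $R'_h$ has the law of $\frac2N\sum_{i\in T}u_i$, where the reports are generated under $H_h$ and $T$ is an independent, uniformly random subset of $S$.

Given the reports, this last sum has mean $R_h$. By Hoeffding's inequality, it is within $\varepsilon$ of $R_h$ except with probability $\zeta$. For each $h$, draw $R_h$ from its conditional law given that the sum equals $R'_h$. This places $R_0$ and $R_1$ on the probability space of the experiment, with their correct marginal laws, and
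$$\Pr(|R_h-R'_h|>\varepsilon)\le\zeta,\qquad h=0,1. \tag{12}$$

*Step 2: removing the labels.* Let $\lambda_i=\frac{d\nu_1}{d(\nu_0+\nu_1)}(z_i)\in[0,1]$. The attack sees the data but not the labels. Hence, given all data and reports, the labels are independent with $\Pr(\sigma_i=1)=\lambda_i$. The conditional means of $R'_0$ and $R'_1$ are
$$R_0''=\frac2N\sum_{i\in S}u_i(1-\lambda_i),\qquad R_1''=\frac2N\sum_{i\in S}u_i\lambda_i .$$
Hoeffding's inequality gives
$$\Pr(|R'_h-R''_h|>\varepsilon)\le\zeta,\qquad h=0,1. \tag{13}$$

*Step 3: comparison with $\mathcal R$.* The $\lambda_i$ are i.i.d. Let $D$ be the uniform distance between their empirical and true distribution functions. For $v=(v_0,v_1)$ with $|v_0|+|v_1|\le1$, define
$$G_v(\lambda)=2\,[v_0(1-\lambda)+v_1\lambda]_+ .$$
Since $z_i$ has law $(\nu_0+\nu_1)/2$, the mean of $G_v(\lambda_i)$ is the total mass of $(v_0\nu_0+v_1\nu_1)_+$. This equals $\max_{r\in\mathcal R}v\cdot r$.

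The function $G_v$ is 2-Lipschitz on $[0,1]$. Integration by parts shows that its empirical and true means differ by at most $2D$. As $u_i\in\{0,1\}$, we obtain, simultaneously for all such $v$,
$$v_0R''_0+v_1R''_1\le\frac1N\sum_{i\in S}G_v(\lambda_i)\le\frac nN\Big(\max_{r\in\mathcal R}v\cdot r+2D\Big).$$
Because $\mathcal R$ is compact and convex, the separation theorem shows that $(R_0'',R_1'')$ is within $2nD/N$ of $\frac nN\mathcal R$ in the maximum norm. Moreover,
$$\Pr(2nD/N>\varepsilon)\le2e^{-N^2\varepsilon^2/(2n)}\le\zeta. \tag{14}$$
By (12)–(14), except with probability $5\zeta$, some $(r_0,r_1)\in\mathcal R$ satisfies $|R_h-\frac nNr_h|\le3\varepsilon$ for both $h$.

*Step 4: adding the honest nodes.* Write $p_0=P_f$ and $p_1=P_d$. Given $S$, $w$ and $H=h$, the number of ones sent by honest nodes is binomial with parameters $N-n$ and $p_h$, and it is independent of the Byzantine reports. Draw such variables $B_0$ and $B_1$ independently of the preceding construction, and set
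$$X_h=\frac1\alpha\Big(\frac{B_h}N+R_h-(1-\alpha)P_f\Big).$$
After averaging over $S$, each $X_h$ has the required law.

By Hoeffding's inequality, each of the three bounds
$$|B_0-(N-n)p_0|\le N\varepsilon,\qquad |B_1-(N-n)p_1|\le N\varepsilon,\qquad |n/N-\alpha|\le\varepsilon$$
fails with probability at most $\zeta$. Hence, except with probability $8\zeta=16e^{-N\alpha^2\eta^2/50}$, for both $h$,
$$\Big|\frac{B_h}N+R_h-(1-\alpha)p_h-\alpha r_h\Big|\le4\varepsilon+\Big|\frac nN-\alpha\Big|\,|r_h-p_h|\le5\varepsilon=\alpha\eta .$$
Dividing by $\alpha$ and using $(1-\alpha)(P_d-P_f)=\alpha s$ gives (8). ∎
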